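# Optimal worst-case complexity of Sequential Quadratic Programming with one warm-started gradient step per subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Torrisi, Grammatico, Smith and Morari proposed to replace each Quadratic Program (QP) of Sequential Quadratic Programming (SQP) by one gradient step. They observed a large speed-up when that step is warm-started. We determine the worst-case complexity of this approach.

Let the Hessian approximations be positive semidefinite with norm at most $L$. Let the QP models have curvature error at most $\rho\le L/4$ on the whole domain, and let $\Delta$ bound the initial gap. With these constants known, full steps and a discounted warm start give an $\varepsilon$-critical point in $O(\sqrt{L\rho}\,\Delta/\varepsilon^2)$ gradient steps when $\varepsilon^2\le\rho\Delta$. Only one final QP receives more than one step. Nonlinear constraints are covered in elastic form, if their linearizations are uniformly strictly feasible.

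We then prove that, for $\varepsilon^2$ below a constant times $\rho\Delta$, no method based on Hessian-vector products improves this order. The bound holds for a single nonconvex QP over a known box, in polynomial dimension, and against randomized methods that compute polynomially many products in parallel. Both bounds apply to condensed Gauss-Newton Model Predictive Control (MPC) with unrestricted state and input dimensions.

## I. INTRODUCTION

Nonlinear MPC requires a critical point of a nonconvex program at every sampling time. SQP computes one through a sequence of QPs, and solving these is often its main cost [3].

The variant of [1] takes a single projected gradient step on each QP and then linearizes again. Global convergence is addressed there with a merit function and a line search, see also [2]. For MPC, [1] also proposes a full-step heuristic that starts each gradient step from the previous direction. It is about twelve times faster than the cold start on an inverted pendulum, but it has no guarantee. This leaves two questions. How much can a warm start gain? And can a method that works harder on each QP, or on a better QP, gain more?

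In this paper we answer both for worst-case complexity. The relevant quantity is

$$T_\varepsilon:=\sqrt{L\rho}\,\Delta/\varepsilon^2 .$$

Under Assumptions A1–A3 below, one discounted warm-started step per QP, followed by a short final phase, needs $O(T_\varepsilon)$ steps (Theorem 3.1). The cold start with step size $1/L$ can need order $L\Delta/\varepsilon^2$. Conversely, for small $\varepsilon$ and polynomially large dimension, every method that accesses the Hessian through products needs $\Omega(T_\varepsilon)$ sequential rounds on some box-constrained QP (Theorem 4.1). In this model, the exact-Hessian QP subproblem is therefore as hard as the nonlinear problem that it replaces.

The order $T_\varepsilon$ is attained by methods with inner loops, such as accelerated proximal point methods [4] and, up to a logarithm, Levenberg-Marquardt methods [5]. Our upper bound shows that the iteration of [1] attains it without solving the QPs along the way. Related momentum schemes appear in [6], [7]. Our analysis evaluates a Moreau envelope at an extrapolated point, an idea from [8], [9].

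The classical lower bounds use nonquadratic functions [10]. Their weakly convex version in [11] is for linear-span methods. Without constraints, a Lipschitz Hessian lowers the exponent from $2$ to $7/4$ [12], [13]. With bounds, [14] obtains $7/4$ for a weaker notion of criticality. The $\varepsilon^{-2}$ barrier of [15] counts projections onto an unknown set, for a known quadratic objective. Here the set is a known box, and projections are free.

Randomized methods are hard to bound on quadratics, since one random product exposes any low-rank structure. The known techniques for eigenvalue problems and linear systems [16]–[18] use random rotations or Gaussian noise, but a box is not rotation invariant. We instead plant a chain of sparse vectors in Gaussian noise, below the level at which products can amplify them. The bounds then force every critical point to contain the whole chain. We borrow the spiked model from [16] and the travelling front from spatial coupling [19].

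The paper is organized as follows. Section II describes the method, and Section III proves its convergence and complexity. Section IV proves the lower bound. Section V applies both to MPC, and Section VI concludes.

## II. A WARM-STARTED VARIANT TO SEQUENTIAL QUADRATIC PROGRAMMING

We consider

$$\min_{z\in U}\ J(z)\quad\text{s.t.}\quad g(z)\le 0,\tag{1}$$

where $U\subseteq\mathbb R^n$ is closed and convex, and $J$ and $g$ are continuously differentiable. The constraint $g$ may be absent. Norms are Euclidean, and $N_U$ is the normal cone of $U$. For a weight $\sigma>0$, set $\Phi(z):=J(z)+\sigma\|g(z)_+\|$, and let $\Delta\ge\Phi(z^{(0)})-\inf_U\Phi$.

A1. The symmetric Hessian approximations satisfy $0\preceq H(z)\preceq LI$ on $U$.

A2. For some $0<\rho\le L/4$ and all $z,z+d\in U$,

$$\|\nabla J(z+d)-\nabla J(z)-H(z)d\|+\sigma\|\nabla g(z+d)-\nabla g(z)\|\le\rho\|d\|.$$

A3. If $g$ is present, there are $G,\bar r,\gamma>0$ with $\sigma\gamma>(G+\varepsilon)\bar r+\varepsilon^2/\rho$ such that the following holds. For every $z\in U$, $\|\nabla J(z)\|\le G$, and some $d\in U-z$ satisfies $\|d\|\le\bar r$ and $g(z)+\nabla g(z)^\top d\le-\gamma\mathbf 1$.

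We call $z\in U$ *$\varepsilon$-critical* if some $\lambda\ge0$ satisfies

$$\operatorname{dist}\big(0,\nabla J(z)+\nabla g(z)\lambda+N_U(z)\big)\le\varepsilon,\qquad \max\{\sigma\|g(z)_+\|,\ |\lambda^\top g(z)|\}\le\varepsilon^2/\rho .$$

Without $g$, only the first condition remains.

### A. Sequential Quadratic Programming

At $z^{(i)}$, write $H^{(i)}:=H(z^{(i)})$ and $\Phi_i:=\Phi(z^{(i)})$. The SQP subproblem in elastic form minimizes

$$m_i(d):=J(z^{(i)})+\nabla J(z^{(i)})^\top d+\tfrac12d^\top H^{(i)}d+h_i(d).$$

Here $h_i(d):=\sigma\|(g(z^{(i)})+\nabla g(z^{(i)})^\top d)_+\|$ if $z^{(i)}+d\in U$, and $h_i(d):=\infty$ otherwise. The function $m_i$ is convex and $m_i(0)=\Phi_i$. Integrating A2 gives

$$|\Phi(z^{(i)}+d)-m_i(d)|\le\tfrac\rho2\|d\|^2\qquad\text{for }z^{(i)}+d\in U.\tag{2}$$

An exact solution of the regularized subproblem would achieve the model decrease

$$\Gamma_i:=\Phi_i-\min_d\big\{m_i(d)+\tfrac52\rho\|d\|^2\big\}\ge0 .\tag{3}$$

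### B. Proposed variant

Let $\theta:=\sqrt{\rho/L}$ and $d^{(-1)}:=0$. We take one gradient step from $v^{(i)}:=(1-\theta)d^{(i-1)}$:

$$d^{(i)}:=\arg\min_d\Big\{h_i(d)+\tfrac L2\big\|d-v^{(i)}+\tfrac1L\big(H^{(i)}v^{(i)}+\nabla J(z^{(i)})\big)\big\|^2\Big\},\qquad z^{(i+1)}:=z^{(i)}+d^{(i)}.\tag{4}$$

This is the projection onto the linearized constraints used in [1] whenever that projection, with objective scaled as in (4), has a multiplier of norm at most $\sigma$. For a box without $g$, it is a clipping. The factor $1-\theta$ replaces the acceptance test of [1].

**Algorithm 1.**

1. Run (4) for $i=0,\dots,T-1$, where $T:=\lceil441\,T_\varepsilon\rceil$.
2. Set $e_i:=L\|v^{(i)}\|^2$ and $o_i:=3(\Phi_i-\Phi_{i+1})+2\theta e_i+\rho\|d^{(i)}\|^2$. Compute $\bar E_T:=\Delta$ and $\bar E_i:=(\bar E_{i+1}+o_i)/(1+2\theta)$. Choose $i<T$ that minimizes $\bar E_i+2e_i$.
3. Apply $O(1/\theta)$ steps of FISTA-G [20] to the subproblem in (3), starting from $0$. Return $\hat z:=z^{(i)}+\hat d$, where $\hat d$ is its output.

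We use the following result of [20]. Let $F$ be the sum of a convex function with $\tilde L$-Lipschitz gradient and a closed convex function, and let $F$ have a minimizer. Then $k$ proximal gradient steps of FISTA-G from $0$ give $\hat d$ with

$$\operatorname{dist}(0,\partial F(\hat d))^2\le C\tilde L\,(F(0)-\min F)/k^2,\tag{5}$$

where $C$ is an absolute constant.

## III. PROOF OF CONVERGENCE OF THE PROPOSED ALGORITHM

**Theorem 3.1:** Under A1 and A2, the iteration (4) satisfies

$$\sum_{i\ge0}\Gamma_i\le9\sqrt{L/\rho}\;\Delta .$$

If A3 also holds, Algorithm 1 returns an $\varepsilon$-critical point after $O(T_\varepsilon+\sqrt{L/\rho})$ gradient steps. For $\varepsilon^2\le\rho\Delta$, this is $O(T_\varepsilon)$. □

*Proof:* If $H^{(i)}\succeq\mu I$ with $\mu\ge0$, the proximal gradient inequality and (2) give, for all $d$,

$$\Phi_{i+1}\le m_i(d)+\tfrac{L-\mu}2\|d-v^{(i)}\|^2-\tfrac L2\|d-d^{(i)}\|^2+\tfrac\rho2\|d^{(i)}\|^2 .\tag{6}$$

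In this proof we take $\mu=0$.

*Step 1: the directions.* Put $d=0$ in (6) and sum over $i<T$. Since $L-\rho-L(1-\theta)^2=2L\theta(1-\theta)\ge L\theta$, we obtain

$$\Phi_T\le\Phi_0,\qquad L\theta\sum_{i<T}\|d^{(i)}\|^2\le2\Delta,\qquad\theta\sum_{i<T}e_i\le2\Delta .\tag{7}$$

*Step 2: the envelope.* Define

$$y^{(i)}:=z^{(i)}+v^{(i)}/\theta,\qquad \phi(y):=\min_{x\in U}\{\Phi(x)+\rho\|x-y\|^2\},\qquad E_i:=\Phi_i-\phi(y^{(i)}).$$

Note that $\rho\|y^{(i)}-z^{(i)}\|^2=e_i$. Let $x$ attain $\phi(y^{(i)})$, and put $d=\theta(x-z^{(i)})$. Then

$$d-v^{(i)}=\theta(x-y^{(i)}),\qquad d-d^{(i)}=\theta(x-y^{(i+1)}).$$

Convexity, (2) and $\frac\rho2\|x-z^{(i)}\|^2\le\rho\|x-y^{(i)}\|^2+e_i$ give

$$m_i(d)\le(1-\theta)\Phi_i+\theta\big(\Phi(x)+\tfrac\rho2\|x-z^{(i)}\|^2\big)\le\Phi_i-\theta(E_i-e_i).$$

We insert this in (6) and use $L\theta^2=\rho$:

$$\begin{aligned}\phi(y^{(i+1)})-\phi(y^{(i)})&\le\rho\|x-y^{(i+1)}\|^2-\rho\|x-y^{(i)}\|^2\\&\le2(\Phi_i-\Phi_{i+1})-2\theta(E_i-e_i)+\rho\|d^{(i)}\|^2 .\end{aligned}$$

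Equivalently, $(1+2\theta)E_i\le E_{i+1}+o_i$. By (7), $E_T\le\Delta$, so $E_i\le\bar E_i$ for all $i\le T$.

For every $d\in U-z^{(i)}$, (2) gives

$$\phi(y^{(i)})\le\Phi(z^{(i)}+d)+2\rho\|d\|^2+2e_i\le m_i(d)+\tfrac52\rho\|d\|^2+2e_i .$$

Hence $\Gamma_i\le\bar E_i+2e_i$. In particular $\bar E_0\ge0$, as $e_0=0$. By (7), $\sum_{i<T}o_i\le3\Delta+4\Delta+2\theta\Delta\le8\Delta$. Therefore

$$2\theta\sum_{i<T}(\bar E_i+2e_i)=\bar E_T-\bar E_0+\sum_{i<T}o_i+4\theta\sum_{i<T}e_i\le17\Delta .$$

This holds for every $T$ and proves the first claim. For the index chosen by Algorithm 1, it gives $\Gamma_i\le9\Delta/(\theta T)\le\varepsilon^2/(49\rho)$.

*Step 3: the last QP.* By (5) with $\tilde L=L+5\rho$, after $O(1/\theta)$ steps the objective in (3) has a subgradient at $\hat d$ of norm at most $\sqrt{\rho\Gamma_i}$. That objective is $5\rho$-strongly convex, so

$$\|\hat d\|\le\sqrt{2\Gamma_i/(5\rho)}+\sqrt{\rho\Gamma_i}/(5\rho)\le\sqrt{\Gamma_i/\rho}.$$

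The subgradient has the form

$$\nabla J(z^{(i)})+(H^{(i)}+5\rho I)\hat d+\nabla g(z^{(i)})\lambda+\nu,\qquad\nu\in N_U(\hat z).$$

With $\hat g:=g(z^{(i)})+\nabla g(z^{(i)})^\top\hat d$, the multiplier satisfies $\lambda\ge0$, $\|\lambda\|\le\sigma$ and $\lambda^\top\hat g=\sigma\|\hat g_+\|$. By A2,

$$\|\nabla J(\hat z)+\nabla g(\hat z)\lambda+\nu\|\le7\sqrt{\rho\Gamma_i}\le\varepsilon,\qquad\sigma\|g(\hat z)-\hat g\|\le\tfrac\rho2\|\hat d\|^2\le\varepsilon^2/\rho .\tag{8}$$

Without $g$, this completes the proof. Otherwise, take the inner product of the first vector in (8) with the direction given by A3 at $\hat z$. This yields

$$\gamma\|\lambda\|\le(G+\varepsilon)\bar r-\lambda^\top g(\hat z)\le(G+\varepsilon)\bar r+\varepsilon^2/\rho<\sigma\gamma .$$

Thus $\|\lambda\|<\sigma$, which forces $\hat g\le0$ and $\lambda^\top\hat g=0$. The remaining conditions now follow from (8). ∎

The warm start is essential. Take $U=\mathbb R$, $J(z)=\mu z^2/2$ and $H=\mu=2\varepsilon^2/\Delta\le L/2$, with $J(z^{(0)})=\Delta$. With $v^{(i)}=0$, iteration (4) gives $|J'(z^{(i)})|=2\varepsilon(1-\mu/L)^i$. It therefore needs order $L\Delta/\varepsilon^2$ steps, however small $\rho$ is.

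## IV. A MATCHING LOWER BOUND

Consider the QP

$$\min_{z\in U}\ J(z)=\tfrac12z^\top Az+\zeta^\top z,\tag{9}$$

where $U\ni0$ is a bounded box. An *algorithm with batch size $K$* knows $U$ and $\zeta$. In each round it chooses $K$ vectors in $\mathbb R^n$ and receives their products with $A$. Its choices and its output are arbitrary measurable functions of earlier answers and a random seed. Arithmetic is exact and computation is free. This model includes Krylov, quasi-Newton and sketching methods.

**Theorem 4.1:** There are absolute constants $c,C>0$ with the following property. Let $0<\rho\le L$, $\varepsilon^2\le c\rho\Delta$ and $K\ge1$. Then there are a dimension $n\le CKT_\varepsilon^3\log(2KT_\varepsilon)$, a box $U$, and a distribution of problems (9) with

$$-\rho I\preceq A\preceq LI,\qquad J(0)-\min_UJ\le\Delta,$$

such that every algorithm with batch size $K$ and fewer than $cT_\varepsilon$ rounds returns an $\varepsilon$-critical point with probability at most $1/10$. □

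The instance is a chain of $M$ links. We show that every approximate critical point is correlated with a vector hidden at the end of the chain, and that each link takes $\tau$ rounds to cross.

### A. The random instance

Fix integers $M,\tau\ge1$, a large block size $D$, and a small absolute constant $p\le10^{-4}$. Let $\chi_0,\dots,\chi_M\in\{0,1\}^D$ have independent Bernoulli$(p)$ entries. Let $W_0,\dots,W_{M-1}\in\mathbb R^{D\times D}$ have independent $\mathcal N(0,1/D)$ entries, independent of the $\chi_j$. Set

$$w_j:=\frac{\chi_j-p\mathbf 1}{\sqrt p},\qquad B_j:=\frac{w_{j+1}w_j^\top}{6D}+W_j .$$

For $x=(x_0,\dots,x_M)$ with $x_j\in[0,1]^D$, define

$$F(x):=\sum_{j=0}^M\frac{(\mathbf 1^\top x_j)^2}{48pD}-\sum_{j=0}^{M-1}x_{j+1}^\top B_jx_j-\frac{\sqrt p}6w_0^\top x_0 .$$

We next insert a delay into each link. Let $\mathcal L$ be the Laplacian of the path with $3\tau$ nodes, and put $S:=I+27\tau^2\mathcal L$. This tridiagonal matrix has eigenvalue $1$ on $\mathbf 1$. Its other eigenvalues lie in $[13,1+108\tau^2]$, because the nonzero eigenvalues of $\mathcal L$ lie in $[4\sin^2(\pi/(6\tau)),4]$.

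Let $a$ and $b'$ be the normalized indicators of the first and last $\tau$ nodes. Then $a^\top S^{-1}b'\ge\frac13-\frac1{13}>\frac14$. Hence a multiple $b$ of $b'$ satisfies $a^\top S^{-1}b=1$ and $\|b\|\le4$.

For $j<M$, introduce $\eta_j\in\mathbb R^{D\times3\tau}$ and $Y_j(x):=x_ja^\top+B_j^\top x_{j+1}b^\top$. With the Frobenius norm on matrices, put

$$\tilde F(x,\eta):=F(x)+\tfrac12\sum_{j<M}\big\|(\eta_j-Y_j(x)S^{-1})S^{1/2}\big\|^2 .\tag{10}$$

When the squares are expanded, the terms $x_{j+1}^\top B_jx_j$ cancel. With $s_a:=a^\top S^{-1}a$ and $s_b:=b^\top S^{-1}b$, link $j$ contributes

$$\tfrac12\operatorname{tr}(\eta_jS\eta_j^\top)-x_j^\top\eta_ja-x_{j+1}^\top B_j\eta_jb+\tfrac{s_a}2\|x_j\|^2+\tfrac{s_b}2\|B_j^\top x_{j+1}\|^2 .\tag{11}$$

Finally, let $O$ be an independent Haar orthogonal matrix acting on the stacked vector $\eta$. The instance is $\tilde F(x,Oy)$, with $x_j\in[0,1]^D$ and $\|y\|_\infty\le18\sqrt{(M+1)D}$. Its linear term depends only on $w_0$.

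Let $\mathcal G$ be the event that, for all $j$:

(i) $\pi_j:=\mathbf 1^\top\chi_j/(pD)\in[0.95,1.05]$ and $\|W_j\|\le3$;

(ii) $|x^\top W_jx'|\le pD/600$ for all $x,x'\in[0,1]^D$ with $\mathbf 1^\top x,\mathbf 1^\top x'\le216pD$.

Standard bounds show that (i) fails with probability exponentially small in $D$.

For (ii), put $k:=\lceil216pD\rceil\le432pD$. By convexity it suffices to consider $0/1$ vectors with at most $k$ ones. There are at most $(eD/k)^{2k}$ pairs of these. For each pair, $x^\top W_jx'$ is a centered Gaussian with variance at most $k^2/D$. It violates (ii) with probability at most $2e^{-c_1D}$, where $c_1>0$ does not depend on $p$. We fix $p$ so small that the number of pairs is at most $e^{c_1D/2}$. Then $\Pr(\mathcal G^c)=O(Me^{-c_2D})$ for an absolute $c_2>0$.

On $\mathcal G$ we have $\|w_j\|^2\le2D$ and $\|B_j\|\le4$, and the linear map $x\mapsto Y(x)$ has norm at most $17$. By (10), on $\mathcal G$,

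$$-8I\preceq\nabla^2\tilde F\preceq C_1\tau^2I,\qquad\tilde F(0,0)=0,\qquad\tilde F\ge F\ge-5MD\ \text{ on the box},\tag{12}$$

for an absolute constant $C_1\ge8$.

### B. Location of the critical points

**Lemma 4.2:** Let $\varepsilon_1:=\sqrt p/43200$. On $\mathcal G$, every $\varepsilon_1\sqrt D$-critical point of the instance satisfies

$$\langle w_M,x_M\rangle^2>pD\|x_M\|^2 .\tag{13}$$

*Proof:* Let $\eta=Oy$ and $\varepsilon':=\varepsilon_1\sqrt D$. Testing criticality against $(x,0)$ gives $\|\eta\|^2-17\|x\|\|\eta\|\le\varepsilon'\|\eta\|$. Thus the bounds on $y$ are inactive, and $\|\nabla_\eta\tilde F\|\le\varepsilon'$. Since $S\succeq I$, the stacked residuals $\eta_j-Y_jS^{-1}$ have norm at most $\varepsilon'$. So $\|\nabla_x\tilde F-\nabla F\|\le17\varepsilon'$, and for all $j$ and all $x'\in[0,1]^D$,

$$\langle\nabla_jF(x),x_j-x'\rangle\le\frac{\sqrt{pD}}{2400}\|x_j-x'\| .\tag{14}$$

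Put $\delta_j:=\mathbf 1^\top x_j/(pD)$ and $\omega_j:=\langle w_j,x_j\rangle/(\sqrt pD)$. Then $\|x_j\|^2\le\delta_jpD$ and $\omega_j\ge-p\delta_j$. Set $\omega_{-1}:=1$ and $\omega_{M+1}:=0$. Omitting matrices whose index is out of range,

$$\nabla_jF=\frac{\delta_j}{24}\mathbf 1-\frac{\sqrt p}6(\omega_{j-1}+\omega_{j+1})w_j-W_{j-1}x_{j-1}-W_j^\top x_{j+1}.$$

Choose $j$ with the largest $\delta_j$, and take $x'=0$ in (14). Using $\|B_{j-1}\|,\|B_j\|\le4$ and dividing by $pD$, we get $\delta_j^2/24\le8\delta_j+\sqrt{\delta_j}$. Hence every $\delta_j$ is at most $216$, and every $\omega_j$ is at least $-0.1$.

Now let $j$ be arbitrary and take $x'=\chi_j$. We have $\|x_j-\chi_j\|^2\le218pD$, and (ii) applies to the at most four terms containing $W$. Multiplying (14) by $6/(pD)$ gives

$$\tfrac14\delta_j(\delta_j-\pi_j)+(\omega_{j-1}+\omega_{j+1})\big(\pi_j(1-p)-\omega_j\big)\le0.04+\frac{\sqrt{218}}{400}<0.08 .$$

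The first term is at least $-\pi_j^2/16\ge-0.07$. If $\omega_{j-1}\ge\frac12>\omega_j$, the second term is at least $0.4\cdot0.4=0.16$, a contradiction. By induction, $\omega_M\ge\frac12$. Therefore $\langle w_M,x_M\rangle^2/\|x_M\|^2\ge D/864>pD$. ∎

### C. Reduction to Gaussian observations

Fix an algorithm with $M\tau-1$ rounds, and add a round $M\tau$ in which it queries its output. As $\zeta$ is known, we may regard each query as a gradient evaluation. We now rewrite the interaction without changing the joint law of the $w_j$ and the queried $x$.

*The rotation.* Generate $O$ only as it is needed. Suppose that $O$ is already fixed on a subspace $\mathcal A$, with image $\mathcal B$. Given the past, it is a uniformly random isometry from $\mathcal A^\perp$ to $\mathcal B^\perp$. To evaluate $Oy$ for $y\notin\mathcal A$, map the normalized component of $y$ in $\mathcal A^\perp$ to the normalized component in $\mathcal B^\perp$ of a fresh Gaussian vector. Treat $O^\top$ symmetrically, and include all these Gaussian vectors in the seed.

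In each round, we apply $O$ to all queries before applying $O^\top$ to any answer. Every $\eta$ queried in round $t$ then lies in the span of $KM\tau$ fixed seed vectors and the $\eta$-gradients of earlier rounds. Let $\Xi_j\subseteq\mathbb R^D$ be the span of the columns of block $j$ of these seed vectors.

*The delay.* By (11), one gradient uses $B_j$ in exactly two products:

- the *left product* $\ell:=B_j^\top x_{j+1}$;
- the *right product* $B_j(s_b\ell-\eta_jb)$.

Moreover, $\nabla_{\eta_j}\tilde F=\eta_jS-x_ja^\top-\ell b^\top$.

Let $X_j^t$ be the span of the vectors $x_j$ queried up to round $t$. Let $\Lambda_j^t$ be the span of the left products of link $j$ up to round $t$. Both are $\{0\}$ for $t\le0$. We claim that column $k$ of any $\eta_j$ queried in round $t$ lies in

$$\Xi_j+\Lambda_j^{t-1}+X_j^{\,t-1-(k-\tau)_+}.$$

Indeed, column $k$ of the gradient involves only columns $k-1,k,k+1$ of $\eta_j$, the vector $\ell$ and, for $k\le\tau$, the vector $x_j$. If the claim holds in round $t$, this column lies in $\Xi_j+\Lambda_j^t+X_j^{t-(k-\tau)_+}$. The claim follows by induction.

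Since $b$ is supported on $k>2\tau$, in round $t$ we have

$$s_b\ell-\eta_jb\in\Xi_j+\Lambda_j^t+X_j^{t-\tau}.\tag{15}$$

*The noise.* There are $n_s:=2KM^2\tau$ products with the matrices $B_j$. We call them *slots* and order them round by round, left products first. We use Gaussian conditioning as in [16], [21].

Consider a right slot of link $j$. Let $e$ be the normalized component of its input orthogonal to the earlier right inputs of that link, with $e=0$ if this component vanishes. It suffices to generate $B_je$. Let $\Pi$ project onto the span of the earlier left inputs of the link. The vector $\Pi B_je$ is determined by the earlier left products.

Given the past and all the $w_i$, the vector $(I-\Pi)W_je$ has the law of $(I-\Pi)\xi/\sqrt D$, with $\xi$ a fresh standard Gaussian vector. So we may generate $(I-\Pi)B_je$ as $(I-\Pi)Z/\sqrt D$ from the *observation*

$$Z=\frac{\alpha}{6\sqrt D}\,w_{j+1}+\xi,\qquad\alpha=\langle w_j,e\rangle .\tag{16}$$

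Symmetrically, a left slot with new direction $e'$ is generated from

$$Z'=\frac{\alpha}{6\sqrt D}\,w_j+\xi,\qquad\alpha=\langle w_{j+1},e'\rangle .\tag{17}$$

We call $\alpha$ the *coefficient* of the slot.

The resulting procedure is defined for arbitrary values of the observations. Let $\mathcal Z_j^t$ be the span of the observations (17) of link $j$ up to round $t$. Each left product lies in the span of these observations and the earlier right inputs. By (15) and induction over the slots, all right inputs and left products of link $j$ up to round $t$ lie in $\Xi_j+\mathcal Z_j^t+X_j^{t-\tau}$.

Define

$$V_j:=\Xi_j+\mathcal Z_j^{(j+1)\tau}+X_j^{j\tau}\quad(j<M),\qquad V_M:=X_M^{M\tau}.$$

These subspaces have dimension at most $5\Theta$, where $\Theta:=K(M\tau)^2$. Call a slot of link $j$ *early* if its round is at most $(j+1)\tau$. For arbitrary values of the observations, we have shown the following.

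(P) In the early slots of link $j$, the directions $e$ lie in $V_j$ and the directions $e'$ lie in $V_{j+1}$. The nonzero directions of each type are orthonormal.

### D. The last vector remains hidden

We first treat coefficients that are fixed in advance.

**Lemma 4.3:** Let $w$ be distributed as $w_j$. Suppose that we observe finitely many vectors $c_lw+\xi_l$, where the $\xi_l$ are independent standard Gaussian vectors and the $c_l$ are constants with $s:=\sum_lc_l^2\le p/18$. Let $V$ be a subspace of dimension at most $k$ that is a function of these observations and of variables independent of $w$ and the $\xi_l$. Then

$$\Pr\big(\|\Pi_Vw\|^2>pD\big)\le2\cdot5^ke^{-p^4D/32}.$$

*Proof:* Given the observations, the coordinates of $w$ are independent. Let $\hat w$ be the conditional mean.

For one coordinate, let $\ell$ be the likelihood ratio of $\chi=1$ against $\chi=0$, and let $\mathbb E_0$ denote expectation under $\chi=0$. Then $\mathbb E_0(\ell-1)^2=e^{s/p}-1\le2s/p$. The posterior probability of $\chi=1$ is $p\ell/(1-p+p\ell)$, so

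$$\mathbb E\,\hat w_i^2=\mathbb E_0\frac{p(1-p)^2(\ell-1)^2}{1-p+p\ell}\le2s\le\frac p8 .$$

The variables $\hat w_i^2\in[0,1/p]$ are independent. By Hoeffding's inequality, $\|\hat w\|^2\le pD/4$ except with probability $e^{-p^4D/32}$.

Now condition on the observations and the independent variables. Then $V$ is fixed, and $w-\hat w$ has independent centered entries in intervals of length $1/\sqrt p$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $V$ with at most $5^k$ points. This gives $\|\Pi_V(w-\hat w)\|\le\frac12\sqrt{pD}$ except with probability $5^ke^{-p^2D/8}$. The triangle inequality concludes the proof. ∎

The actual coefficients depend on the hidden vectors. We remove this dependence by a union bound over all their rounded values.

**Lemma 4.4:** Let $D=\lceil C_2\Theta\log(2\Theta)\rceil$, with $C_2$ a large absolute constant. Then the output of the algorithm satisfies (13) with probability at most $1/20$.

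*Proof:* Define the *rounded process* by rounding each coefficient in (16) and (17) toward zero to a multiple of $1/D$. Since $\|w_j\|^2\le D/p$, this changes the conditional mean of each observation by at most $1/(D\sqrt p)$. By the chain rule for relative entropy and Pinsker's inequality, the joint law of the hidden vectors, seed and observations changes by at most $\sqrt{n_s/p}/D$ in total variation. It therefore suffices to study the rounded process.

Each rounded coefficient takes one of at most $D^2$ values. Call an array of such values, one per slot, *admissible* if for every link the squares of the early right coefficients sum to at most $pD$, and so do the squares of the early left coefficients. For a fixed array $\boldsymbol\alpha$, define the *$\boldsymbol\alpha$-process* by using its entries as the coefficients. All processes share the same hidden vectors, seed and noise vectors.

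Fix an admissible array and consider $V_j$ in its process. For $j\ge1$, the queries up to round $j\tau$ are functions of the seed, $w_0$ and the observations of earlier rounds. Hence $V_j$ depends on $w_j$ only through the early observations (16) of link $j-1$ and the early observations (17) of link $j$. For $j=0$, the space $V_0$ is spanned by seed vectors and early observations (17), so it too depends on $w_0$ only through such observations.

In both cases the squared multipliers of $w_j$ sum to at most $2pD/(36D)=p/18$, and Lemma 4.3 applies. Let $\mathcal E$ be the event that $\|\Pi_{V_j}w_j\|^2\le pD$ for every $j$, in every admissible process. As $n_s\le2\Theta$,

$$\Pr(\mathcal E^c)\le2(M+1)\,D^{4\Theta}\,5^{5\Theta}e^{-p^4D/32}.$$

We claim that, on $\mathcal E$, the array produced by the rounded process is admissible. Let $\boldsymbol\alpha^l$ be this array with all entries after slot $l$ set to zero. The array $\boldsymbol\alpha^0=0$ is admissible.

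Suppose that $\boldsymbol\alpha^{l-1}$ is admissible. Its process agrees with the rounded process until the observation of slot $l$ is made. The two processes therefore have the same directions in slots $1,\dots,l$. If slot $l$ is an early right slot of link $j$, then (P) and $\mathcal E$ give

$$\sum\langle w_j,e\rangle^2\le\|\Pi_{V_j}w_j\|^2\le pD .$$

Here the sum runs over the right slots of link $j$ up to slot $l$, and $V_j$ belongs to the $\boldsymbol\alpha^{l-1}$-process. Rounding toward zero preserves this bound. An early left slot is treated in the same way, with $V_{j+1}$. Other slots are unconstrained. So $\boldsymbol\alpha^l$ is admissible, and the claim follows.

Thus, on $\mathcal E$, the rounded process coincides with an admissible process. Its output has $x_M\in V_M$, and therefore violates (13). For large $C_2$, we have $\Pr(\mathcal E^c)+\sqrt{n_s/p}/D\le1/20$. ∎

*Proof of Theorem 4.1:* Increase $C_2$ so that $\Pr(\mathcal G)\ge\frac12$, and condition the instance on $\mathcal G$. By Lemmas 4.2 and 4.4, an algorithm with fewer than $M\tau$ rounds finds an $\varepsilon_1\sqrt D$-critical point with probability at most $1/10$.

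It remains to rescale. Put

$$\rho':=\min\Big\{\rho,\frac{8L}{C_1}\Big\},\qquad\tau:=\Big\lfloor\sqrt{\frac{8L}{C_1\rho'}}\Big\rfloor,\qquad M:=\Big\lfloor\frac{\varepsilon_1^2\rho'\Delta}{40\varepsilon^2}\Big\rfloor,\qquad h:=\frac{8\varepsilon}{\rho'\varepsilon_1\sqrt D}.$$

We have $8\rho/C_1\le\rho'\le\rho$ and $\tau\ge1$. Also $M\ge1$ if $c$ is small.

Let $J(x,y):=\frac{\rho'h^2}8\tilde F(x/h,Oy/h)$ on the box scaled by $h$. Its $\varepsilon$-critical points correspond to the $\varepsilon_1\sqrt D$-critical points above. By (12), its Hessian lies between $-\rho I$ and $LI$, and its gap is at most $\Delta$. Finally, $M\tau$ is within constant factors of $T_\varepsilon$, and $n=(M+1)D+3M\tau D\le5M\tau D$. ∎

A quadratic has a constant Hessian. Theorem 4.1 therefore also excludes any bound $O(\varepsilon^{-2+\delta}\operatorname{polylog}n)$, with $\delta>0$, for our criticality measure on boxes, however smooth the objective is.

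## V. APPLICATION TO NONLINEAR MPC

As in [1], consider dynamics $x_{k+1}=f(x_k,u_k)$, positive semidefinite quadratic costs, and a bounded box $U$ for the input sequence $u$. Let $\psi(u)$ be the predicted state sequence, and let $\mathbf Q$ and $\mathbf R$ be the stacked weights. The condensed cost and its Gauss-Newton Hessian are

$$J(u)=\tfrac12\|r(u)\|^2,\qquad r(u):=\big(\mathbf Q^{1/2}\psi(u),\ \mathbf R^{1/2}u\big),\qquad H(u)=\nabla r(u)\nabla r(u)^\top .$$

Suppose that $H\preceq LI$ and that $\nabla r$ is $\kappa$-Lipschitz on $U$. The vector in A2 equals

$$\big(\nabla r(u+d)-\nabla r(u)\big)r(u+d)+\nabla r(u)\big(r(u+d)-r(u)-\nabla r(u)^\top d\big).$$

So the inequality in A2 holds for every $\rho\ge\kappa\big(\max_U\|r\|+\frac12\sqrt L\operatorname{diam}U\big)$. The ratio $L/\rho$ is thus large when the plant is only mildly nonlinear. Each step (4) costs one gradient, one product with $H$ and one clipping.

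**Corollary 5.1:** Consider the MPC problems of arbitrary dimensions that satisfy A1 and A2 and have gap at most $\Delta$. Let $\varepsilon^2\le c'\rho\Delta$, with $c'$ a small absolute constant. Consider randomized methods that must find an $\varepsilon$-critical point with probability at least $1/2$.

(i) Suppose that a query returns the cost, its gradient, and one product with the Gauss-Newton or exact Hessian, at a point of $U$. Then the optimal number of queries is $\Theta(\sqrt{L\rho}\,\Delta/\varepsilon^2)$, and Algorithm 1 attains it.

(ii) Suppose that a query also returns $r$ and its full Jacobian, so that Gauss-Newton QPs can be solved at no cost. Then the optimal number of queries is $\Theta(\rho\Delta/\varepsilon^2)$.

Both lower bounds hold for analytic dynamics and horizon one. They also bound the number of rounds when polynomially many queries are made in parallel. □

*Proof:* The upper bound in (i) is Theorem 3.1. For (ii), iterate the exact minimizer in (3). By (2), each iteration decreases the cost by at least $\Gamma_i$. So some $\Gamma_i\le\varepsilon^2/(49\rho)$ occurs within $O(\rho\Delta/\varepsilon^2)$ iterations, and (8) applies.

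For the lower bounds, take horizon one, unit terminal weight, zero input weight and $f(x_0,u)=r(u)$. In (i), draw (9) from Theorem 4.1 with constants $L/2$ and $\rho/2$, and set

$$r(u):=\Big((A+\tfrac\rho2I)^{1/2}u,\ \sqrt{c_0+2\zeta^\top u-\tfrac\rho2\|u\|^2}\Big).$$

The cost equals the objective of (9) plus $c_0/2$. The Gauss-Newton Hessian equals $A+\frac\rho2I$ plus a known rank-one term. For a large $c_0$, common to all instances, this term has norm at most $\rho/2$ on $U$. So A1 and A2 hold, and each query is simulated by two products with $A$.

In (ii), use Theorem 4.1 with both constants equal to $\rho/2$, and set $r(u):=\sqrt{c_0+u^\top Au+2\zeta^\top u}$. For large $c_0$ we have $\|H(u)\|\le\rho/2$, so A1 and A2 hold. The product $Au$ determines $r(u)$ and its Jacobian, so each query is again simulated by two products. ∎

In the worst case, then, solving the QPs saves a factor of order $\sqrt{L/\rho}$ in linearizations over Algorithm 1, and saves no more than a constant factor in products.

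Inequality (6) also gives a guarantee for the undiscounted heuristic of [1] when the model error is small.

**Proposition 5.2:** Let $g$ be absent, let A1 and A2 hold, and let $H\succeq\mu I$ on $U$ with $\mu>\rho$. Run (4) with each $v^{(i)}$ equal to $0$ or to $\Pi_{U-z^{(i)}}(d^{(i-1)})$, chosen by any test. Then, from any $z^{(0)}\in U$, $\operatorname{dist}(0,\nabla J(z^{(i)})+N_U(z^{(i)}))\to0$. □

*Proof:* Since $0\in U-z^{(i)}$, we have $\|v^{(i)}\|\le\|d^{(i-1)}\|$. Summing (6) with $d=0$ gives $(\mu-\rho)\sum_i\|d^{(i)}\|^2\le2\Delta$, so $d^{(i)}\to0$. By the optimality condition of (4) and A2, the residual at $z^{(i+1)}$ is at most $L\|d^{(i)}-v^{(i)}\|+\rho\|d^{(i)}\|$, which tends to zero. ∎

## VI. OUTLOOK AND CONCLUSION

Under A1–A3, one warm-started gradient step per QP and a short final phase reach an $\varepsilon$-critical point in $O(\sqrt{L\rho}\,\Delta/\varepsilon^2)$ steps for small $\varepsilon$, without a line search. In polynomial dimension, neither exact Hessian-vector products, randomization nor parallel evaluation improves this order, even for a single box-constrained QP.

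The results have limits. The accelerated bound is for the discounted warm start with known constants, and for the original test of [1] we prove only convergence. Assumption A2 is uniform over $U$ and can be conservative for unstable plants. The hard instances have a dimension that grows with the accuracy, so they do not restrict methods that read the whole exact Hessian or exploit a small state dimension. The smallest dimension in which the lower bound holds remains open.
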